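\documentclass[reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\numberwithin{equation}{section}

\newcommand{\M}{\mathcal M}
\newcommand{\R}{\mathbb R}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title[CONSTRAINED NAVIER-STOKES EQUATIONS WITH NO-SLIP WALLS]
{BLOW-UP AND GENERIC GLOBAL SOLVABILITY FOR THE CONTROLLED 2D CONSTRAINED NAVIER-STOKES EQUATIONS IN GENERAL BOUNDED DOMAINS}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We consider the 2D Navier--Stokes equations with fixed kinetic energy, a distributed control and the no-slip boundary condition. We first show that solutions can blow up. For every viscosity we construct a bounded connected domain, smooth except at one boundary point, in which an arbitrarily small control in $L^2(0,T;V)$ drives all the energy of a suitable initial datum into that point in finite time. We then show that such controls are exceptional. In any bounded domain, a generic control gives a global solution for all initial data of unit energy and all viscosities simultaneously. Any control acquires this property almost surely when a certain small, smooth, localized random force is added to it. Finally, we deduce the existence of optimal controls in any bounded domain, for closed convex admissible sets with nonempty interior.
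\end{abstract}

\maketitle

\section{Introduction}

The Navier--Stokes equations describe the motion of a viscous incompressible fluid. In two dimensions they have a unique global solution in every domain and for every initial velocity of finite energy, by the work of Ladyzhenskaya \cite{La}. These solutions lose energy, whereas smooth solutions of the Euler equations do not. This led Caglioti, Pulvirenti and Rousset \cite{CPR} to study a viscous model in which the energy is held fixed. Brze\'zniak, Dhariwal and Mariani \cite{BDM} imposed the constraint that Rybka \cite{Ry} and Caffarelli and Lin \cite{CL} had used for the heat equation. They projected the equations onto the tangent space of
\[
\M=\{u\in H:\ |u|=1\},
\]
where $H$ is the space of square-integrable divergence-free fields. With a control $U$, the resulting system is
\begin{equation}\label{eq:u}
\begin{cases}
\dfrac{du}{dt}+\nu Au+B(u)=\nu|\nabla u|^2u+\pi_uU,\\[1mm]
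u(0)=u_0\in\M,
\end{cases}
\qquad \pi_uU=U-\langle U,u\rangle u.
\end{equation}

For $U=0$, global existence on $\mathbb T^2$ and $\R^2$ was proved in \cite{BDM}. Satpathi \cite{Sa} studied the control-to-state mapping on $\mathbb T^2$ and the minimization of
\begin{equation}\label{eq:J}
J(u,U)=\frac12\int_0^T|\nabla u|^2\,dt+\frac12\int_0^T|\nabla U|^2\,dt .
\end{equation}
Mohan \cite{Mo} developed this control theory, again on $\mathbb T^2$, with the projected control used in \eqref{eq:u}. All these works rest on the identity $\langle B(u),Au\rangle=0$. It fails in the presence of a no-slip wall, and it is pointed out in \cite{BDM} that the proof of global existence does not extend to a general bounded domain. The conserved energy is critical for the scaling, and it gives no bound on $\int|\nabla u|^2dt$.

In this paper we ask whether \eqref{eq:u} is globally solvable in a general bounded domain. We show that the answer is negative for some controls and positive for generic ones.

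Theorem \ref{thm:blow} gives the negative answer. For every $\nu>0$ there is a bounded connected domain, smooth except at one boundary point, in which \eqref{eq:u} blows up for suitable data and arbitrarily small controls in $L^2(0,T;V)$. The mechanism is due to the wall. On the torus, Stokes eigenfunctions with the same eigenvalue do not interact. In a suitable annulus they do, and after a small deformation of the annulus this produces an orbit from one steady state to another of higher enstrophy. The constraint then passes the energy to a smaller copy of the annulus, and the process repeats. The interaction is the $1:2$ resonance studied in \cite{AGH,PJ}. The unfolding of a multiple eigenvalue follows an idea of Colin de Verdi\`ere \cite{CdV}, and chains of heteroclinic orbits were used to reach high frequencies in \cite{CKSTT}.

Theorem \ref{thm:generic} gives the positive answer. In any bounded open set, with no assumption on the boundary, a generic control gives a global solution for \emph{every} $u_0\in\M$ and \emph{every} $\nu>0$. Here generic can be understood in the sense of Baire or in a probabilistic sense, as in the theory of prevalence \cite{HSY}. The order of the quantifiers is the main point. In density theorems such as Fursikov's for the 3D equations \cite{Fu}, the good forces depend on the initial datum. Even for stochastic equations in the plane, almost sure global existence for each datum does not imply it for all data at once \cite{LS}. We compare the number of states that can be reached from all initial data with the probability that one given state approaches blow-up too quickly. Both estimates use the classical bound on volume growth of Constantin, Foias and Temam, see \cite{Te2}.

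The example needs a nonzero control and a singular boundary point, and the generic set need not contain $U=0$. Thus we do not decide whether every solution of the uncontrolled equation is global in a smooth bounded domain.

Section 2 contains the local theory, and Section 3 the construction of blow-up. In Section 4 we study the linearized equations. Section 5 proves global solvability for generic controls. In Section 6 we obtain optimal controls for \eqref{eq:J} when the admissible set is closed and convex and has nonempty interior.

\section{Constrained Navier-Stokes equation}

\subsection{General notations}
Let $\Omega\subset\R^2$ be a bounded open set. Let $\mathcal V$ be the space of smooth divergence-free fields with compact support in $\Omega$. Its closures in $L^2$ and $H^1$ are denoted by $H$ and $V$, with norms $|u|$ and $\|u\|=|\nabla u|$. We write $\langle\cdot,\cdot\rangle$ for the scalar product of $H$ and for the duality between $V'$ and $V$. The Stokes operator is defined by $\langle Au,\phi\rangle=\int\nabla u:\nabla\phi$. On a time interval we use the space
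\[
X=C_tH\cap L^2_tV .
\]
Ladyzhenskaya's inequality $\|u\|_{L^4}^2\le C|u|\,\|u\|$ shows that $X\subset L^4_{t,x}$, with a constant independent of the interval.

We also need the Lieb--Thirring inequality \cite[Appendix]{Te2}. If $\phi_1,\dots,\phi_n\in V$ are orthonormal in $H$ and $\varrho(x)=\sum_j|\phi_j(x)|^2$, then
\begin{equation}\label{eq:LT}
\frac{n^2}{\operatorname{area}\Omega}\le\int_\Omega\varrho^2\,dx\le C\sum_{j=1}^n\|\phi_j\|^2 .
\end{equation}
Neither inequality requires any regularity of $\partial\Omega$.

\subsection{Operators and their properties}
We set
\[
\langle B(u,v),\phi\rangle=b(u,v,\phi)=\int_\Omega(u\cdot\nabla v)\cdot\phi\,dx,\qquad B(u)=B(u,u).
\]
Then $b(u,v,v)=0$ and $\|B(u,v)\|_{V'}\le\|u\|_{L^4}\|v\|_{L^4}$ for $u,v\in V$, see \cite{Te1}. Define
\[
N(v)=\frac{B(v)}{|v|}\quad(v\ne0),\qquad N(0)=0 .
\]

\begin{lemma}\label{lem:N}
Let $v_1,v_2\in V\setminus\{0\}$. Put $u_i=v_i/|v_i|$, $w=v_1-v_2$ and $\tilde u=(v_1+v_2)/(|v_1|+|v_2|)$. Then $|v_1|-|v_2|=\langle\tilde u,w\rangle$ and
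\[
N(v_1)-N(v_2)=B(u_1,w)+B(w,u_2)-\langle\tilde u,w\rangle B(u_1,u_2).
\]
Moreover, for all $v_1,v_2\in V$ and $\phi\in\mathcal V$,
\begin{equation}\label{eq:Nweak}
|\langle N(v_1)-N(v_2),\phi\rangle|\le3\,|v_1-v_2|\,\|\nabla\phi\|_{L^\infty}.
\end{equation}
\end{lemma}

\begin{proof}
The first identity is immediate. For the second, add
\[
B(u_1,w)=N(v_1)-|v_2|B(u_1,u_2)\quad\text{and}\quad B(w,u_2)=|v_1|B(u_1,u_2)-N(v_2).
\]
The estimate follows from $|b(u,v,\phi)|\le|u||v|\|\nabla\phi\|_{L^\infty}$.
\end{proof}

\subsection{The deterministic model}
Let $U\in L^1_{\rm loc}([0,\infty);H)$. Controls given on a finite interval are extended by zero. A \emph{solution} of \eqref{eq:u} on $[0,T]$ is a function $u\in X$ with values in $\M$ that satisfies the equation in $V'$. It is convenient to work with the homogeneous equation
\begin{equation}\label{eq:v}
v'+\nu Av+N(v)=|v|\,U .
\end{equation}
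As long as $v\neq0$, the function $u=v/|v|$ solves \eqref{eq:u}, and
\begin{equation}\label{eq:energy}
\frac{d}{dt}\log|v|=-\nu\|u\|^2+\langle U,u\rangle .
\end{equation}
Conversely, a solution $u$ of \eqref{eq:u} gives a solution of \eqref{eq:v} if we define $|v|$ by \eqref{eq:energy}.

Let $v_1,v_2$ be nonvanishing solutions with viscosities $\nu_1,\nu_2$ and controls $U_1,U_2$. By Lemma \ref{lem:N}, their difference satisfies
\begin{equation}\label{eq:diff}
w'+\nu_1Aw+\mathcal L_{12}w=|v_1|(U_1-U_2)-(\nu_1-\nu_2)Av_2,
\end{equation}
where
\[
\mathcal L_{12}w=B(u_1,w)+B(w,u_2)-\langle\tilde u,w\rangle\big(B(u_1,u_2)+U_2\big).
\]
Ladyzhenskaya's inequality gives, for every $w\in V$,
\begin{equation}\label{eq:coerc}
|\langle\mathcal L_{12}w,w\rangle|\le\frac{\nu_1}2\|w\|^2+\Big(\frac C{\nu_1}\big(\|u_1\|^2+\|u_2\|^2\big)+|U_2|\Big)|w|^2 .
\end{equation}

\begin{lemma}\label{lem:local}
For every $u_0\in\M$, problem \eqref{eq:u} has a unique maximal solution, defined on an interval $[0,T^*)$. If $T^*<\infty$, then $\int_0^{T^*}\|u\|^2dt=\infty$ and $|v(t)|\to0$ as $t\uparrow T^*$.
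\end{lemma}

\begin{proof}
For $0<\delta<1$, replace $N(v)$ in \eqref{eq:v} by $B(v)/\max(|v|,\delta)$. The Galerkin approximations satisfy the usual energy estimate. By the Aubin--Lions lemma a subsequence converges in $L^2_tH$, so the norms converge for almost every $t$. Hence we can pass to the limit as for the Navier--Stokes equations \cite{Te1}. The limit lies in $X$ and solves \eqref{eq:v} until $|v|$ reaches $\delta$. Uniqueness follows from \eqref{eq:diff}, \eqref{eq:coerc} and Gronwall's lemma. Now let $\delta\to0$ and use \eqref{eq:energy}.
\end{proof}

We put $v(t)=0$ for $t\ge T^*$. Then $v$ solves \eqref{eq:v} for all times, and blow-up of $u$ means extinction of $v$. The passage to the limit in the last proof also gives the following fact.

\begin{lemma}\label{lem:compact}
Let $\nu_k\to\nu>0$ and let $U_k\to U$ weakly in $L^1(0,T;H)$. Let $v_k$ be corresponding solutions of \eqref{eq:v} with $|v_k(0)|=1$ and $|v_k|\ge c>0$ on $[0,T]$. Then a subsequence converges, weakly in $L^2(0,T;V)$ and strongly in $H$ for almost every $t$, to a solution $v$ with viscosity $\nu$ and control $U$. It satisfies $|v|\ge c$, and $v(0)$ is the weak limit of $v_k(0)$.
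\end{lemma}

\section{Blow-up in finite time}

\begin{theorem}\label{thm:blow}
For every $\nu>0$ there is a bounded connected open set $\Omega\subset\R^2$, whose boundary is $C^\infty$ except at one point $x_*$, with the following property. For every $\delta>0$ there are $u_0\in V\cap\M$ and a control $U$ such that the solution of \eqref{eq:u} has $T^*<\delta$ and
\[
\|U\|_{L^\infty(0,T^*;H)}+\|U\|_{L^2(0,T^*;V)}<\delta,\qquad \langle U(t),u(t)\rangle=0 .
\]
As $t\uparrow T^*$, the measures $|u(x,t)|^2dx$ converge weakly to the Dirac mass at $x_*$.
\end{theorem}

We first construct one stage of the blow-up in a smooth domain. We then join infinitely many rescaled stages.

\subsection{A resonant annulus}
For an integer $p$ and a number $0<k<p$, consider the annulus
\[
D_k=\{|r-p/k|<1\}
\]
in polar coordinates $(r,\theta)$. We restrict the Stokes operator to fields that are invariant under the rotation by $2\pi/p$. Their angular wave numbers are multiples of $p$.

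\begin{lemma}\label{lem:annulus}
There are $p$ and $k_*$ such that this operator has, in $D_{k_*}$, an eigenvalue of multiplicity exactly four with the following properties.
\begin{enumerate}
\item It has orthonormal eigenfunctions $z_1,z_2,y_1,y_2$ with stream functions
\[
f(r)\sin p\theta,\quad f(r)\cos p\theta,\quad g(r)\sin2p\theta,\quad g(r)\cos2p\theta,
\]
where $f''$ and $g''$ do not vanish on the outer circle.
\item $b(z_1,z_1,y_1)\ne0$.
\item For $k$ near $k_*$, let $d(k)$ be the eigenvalue of the $z$-pair minus that of the $y$-pair. Then $d(k)\neq0$ for some $k$ arbitrarily close to $k_*$.
\end{enumerate}
\end{lemma}

\begin{proof}
We begin with the channel $|x_2|<1$, of period $2\pi/k$ in $x_1$. The stream function $f(x_2)\sin kx_1$ gives a Stokes eigenfunction if
\[
(\partial^2-k^2)(\partial^2-k^2+\lambda)f=0,\qquad f(\pm1)=f'(\pm1)=0 .
\]
The eigenvalues are $\lambda=k^2+\mu^2$ with $\mu>0$. Even solutions require $\mu\tan\mu=-k\tanh k$. Odd solutions are multiples of
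\begin{equation}\label{eq:odd}
f=\sin\mu x_2-\sin\mu\,\frac{\sinh kx_2}{\sinh k},\qquad\text{where}\quad\tan\mu=\frac{\mu\tanh k}{k}.
\end{equation}
The two conditions exclude each other, so these eigenvalues are simple. Let $\mu_n(k)$ be the root of \eqref{eq:odd} in $(n\pi,n\pi+\pi/2)$.

Take $\mu=\mu_{2n}(k)$ with profile $f$, and $\mu'=\mu_n(2k)$ with profile $g$. The difference of the two eigenvalues is $\mu^2-\mu'^2-3k^2$. It is positive at $k=(n-1)\pi$ and negative at $k=(n+1)\pi$. Consider any zero between these points. As $n\to\infty$,
\[
\frac\mu k\to2,\quad\frac{\mu'}k\to1,\quad\mu-2n\pi\to\arctan2,\quad\mu'-n\pi\to\arctan\tfrac12 .
\]
The common eigenvalue $\lambda=(4\mu^2-\mu'^2)/3$ therefore satisfies $\sqrt\lambda=\sqrt5\,n\pi+c_0+o(1)$ for a constant $c_0$. Wave numbers $3k$ and higher have eigenvalues above $9k^2>\lambda$. Wave number zero has the eigenvalues $(j\pi/2)^2$, $j\ge1$. Since $\sqrt5$ is irrational, $\lambda$ differs from all of these for infinitely many $n$. For such $n$ the multiplicity is exactly four.

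Next we compute the interaction. Put $\psi=f\sin kx_1$ and $G=\sinh kx_2/\sinh k$. Then $\Delta\psi=-\lambda\sin\mu x_2\sin kx_1$. Hence $\nabla^\perp\psi\cdot\nabla\Delta\psi$ is a nonzero multiple of $W(x_2)\sin2kx_1$, where
\[
W=\mu G\cos\mu x_2-G'\sin\mu x_2 .
\]
It follows that $b(z_1,z_1,y_1)$ is a nonzero multiple of $\int_{-1}^1Wg\,dx_2=2\int_0^1Wg\,dx_2$. Substitute $x_2=1-s/k$. For $0\le s\le k$ we have $|W|\le Cke^{-s}$ and $|g|\le2$. Moreover,
\[
\frac Wk\to\sqrt5\,e^{-s}\sin2s,\qquad(-1)^ng\to\frac{\cos s-2\sin s-e^{-2s}}{\sqrt5}.
\]
By dominated convergence,
\[
(-1)^n\int_0^1Wg\,dx_2\to\int_0^\infty e^{-s}\sin2s\,\big(\cos s-2\sin s-e^{-2s}\big)\,ds=\frac25-\frac25-\frac2{13}\ne0 .
\]
Also $f''(1)=-\lambda\sin\mu\ne0$ and $g''(1)=-\lambda\sin\mu'\ne0$. Fix a large $n$ for which all these properties hold at every zero in $[(n-1)\pi,(n+1)\pi]$.

In the annulus put $r=p/k+x_2$. For angular wave number $jp$, $j=0,1,2$, the eigenvalue problem is an ordinary differential equation on $[-1,1]$. As $p\to\infty$ its coefficients converge to those of the channel, uniformly for $k$ in our interval. Hence so do its eigenvalues and eigenfunctions. For $j\ge3$ the eigenvalues are at least $(3p-1)^2/(p/k+1)^2$, which tends to $9k^2$. Thus for large $p$ the difference $d(k)$ still changes sign, and the multiplicity statement, (1) and (2) hold at each of its zeros. We take for $k_*$ a boundary point of the zero set.
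\end{proof}

\subsection{Two connecting orbits}
After a change of time, the uncontrolled equation with viscosity $1/R$ reads
\begin{equation}\label{eq:R}
u'+Au+RB(u)=\|u\|^2u,\qquad|u|=1 .
\end{equation}
It is invariant under the scaling $u\mapsto\ell u(\ell x,\ell^2t)$.

We use the standard reduction of \eqref{eq:R} for small $R$ in a smooth open set, within a fixed symmetry class. Let $E$ be a finite-dimensional spectral subspace of $A$, with orthogonal projection $P$ and unit sphere $S(E)$. Suppose that $A|_E=\lambda+RL$ with $L$ bounded, and that the rest of the spectrum stays at a fixed distance from $\lambda$. Write $u$ as a positive multiple of $\xi+\eta$, where $\xi\in S(E)$ and $\eta\perp E$. With $\vartheta=\langle L\xi+N(\xi+\eta),\xi\rangle$, equation \eqref{eq:R} becomes
\begin{align*}
\xi'&=-R\big(L\xi+PN(\xi+\eta)-\vartheta\xi\big),\\
\eta'+(A-\lambda)\eta&=-R\big((I-P)N(\xi+\eta)-\vartheta\eta\big).
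\end{align*}
The map $N$ is smooth from $D(A^{3/4})\setminus\{0\}$ to $H$, and $A-\lambda$ has an exponential dichotomy on $E^\perp$. The invariant manifold theorem \cite[\S9.1]{He} therefore applies. For small $R$, the solutions that are defined for all $t\in\R$ and satisfy $|A^{3/4}\eta|\le1$ fill the graph of a map $\xi\mapsto\eta(\xi)$ with $C^2$ norm $O(R)$. On this graph the equation is
\begin{equation}\label{eq:reduced}
R^{-1}\xi'=-L\xi+\langle L\xi,\xi\rangle\xi-PB(\xi)+O_{C^1}(R).
\end{equation}
The construction is uniform and continuous with respect to parameters. These may include smooth deformations of the domain, because the Piola transformation identifies the spaces $H$, $V$ and $D(A)$ of nearby smooth domains.

\begin{lemma}\label{lem:orbits}
For every sufficiently small $R>0$ there are a smooth bounded domain $D$, a number $\ell>1$ and steady solutions $u_-,u_+$ of \eqref{eq:R} in $D$ such that the following hold.
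\begin{enumerate}
\item In $D$, equation \eqref{eq:R} has a solution that tends to $u_-$ as $t\to-\infty$ and to $u_+$ as $t\to+\infty$.
\item In the disjoint union of $D$ and a copy of $\ell^{-1}D$, it has a solution that tends to $(u_+,0)$ as $t\to-\infty$ and to $(0,\ell u_-(\ell\,\cdot))$ as $t\to+\infty$.
\end{enumerate}
The convergence is exponential in the norm of $H^1(t,t+1;H)\cap L^2(t,t+1;D(A))$.
\end{lemma}

\begin{proof}
\emph{Step 1: a model on the sphere.} For $\varphi\in[\pi/6,\pi/3]$ let
\[
Y_-=(-\cos\varphi,\sin\varphi),\qquad Y_+=(\sin\varphi,\cos\varphi),
\]
and let $Q_\varphi$ be the symmetric matrix with $Q_\varphi Y_\pm=\pm Y_\pm$. On the sphere $|Y|^2+Z^2=1$ in $\R^2\times\R$ consider
\begin{equation}\label{eq:model}
\dot Y=-\eps(Q_\varphi-q)Y+(Z^2,0),\qquad\dot Z=\eps qZ-Y_1Z,\qquad q=Q_\varphi Y\cdot Y .
\end{equation}
The points $(Y_\pm,0)$ are equilibria. The eigenvalues at $(Y_-,0)$ are $-2\eps$ and $\cos\varphi-\eps$. Those at $(Y_+,0)$ are $2\eps$ and $\eps-\sin\varphi$. Thus both points are saddles for small $\eps>0$.

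For $\eps=0$, the coordinate $Y_2$ is constant and $\dot Y_1=Z^2$. Hence the strong unstable manifold of $(Y_-,0)$ crosses the arc $\{Y_1=0,\ Z>0\}$ transversally at $Y_2=\sin\varphi$. The strong stable manifold of $(Y_+,0)$ crosses it at $Y_2=\cos\varphi$. The difference of these values has opposite signs at $\varphi=\pi/6$ and $\varphi=\pi/3$. The manifolds depend continuously on the vector field, so this remains true for a small $\eps>0$, which we now fix. For the same reason, any continuous family of vector fields that is sufficiently $C^1$-close to \eqref{eq:model} has, for some $\varphi$, an orbit from the first saddle to the second.

\emph{Step 2: a triple eigenvalue.} Replace the outer circle of $D_k$ by
\[
r=p/k+1+c_1\cos2p\theta+c_2\cos4p\theta+c_3\sin4p\theta .
\]
The rotation by $\pi/p$ preserves this domain. It acts as an involution on our symmetry class and commutes with \eqref{eq:R}. The $z$-pair is odd under it, and the $y$-pair is even.

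By Hadamard's formula (see \cite{OZ}), an outward normal displacement $\varsigma$ of the boundary changes the matrix of $A$ in an orthonormal basis $(e_i)$ of an eigenspace, to first order, by
\[
-\int_{\partial D}\varsigma\,\partial_ne_i\cdot\partial_ne_j .
\]
By Lemma \ref{lem:annulus}(1), the first-order effects at $c=0$ are as follows. The parameter $c_1$ adds a nonzero multiple of $\operatorname{diag}(1,-1)$ to the $z$-block. The parameters $c_2$ and $c_3$ add nonzero multiples of $\left(\begin{smallmatrix}1&0\\0&-1\end{smallmatrix}\right)$ and $\left(\begin{smallmatrix}0&1\\1&0\end{smallmatrix}\right)$ to the $y$-block. There are no other first-order effects.

If $c_3=0$, the domain is also symmetric under reflection. The four eigenfunctions then lie in different symmetry classes, so they and their eigenvalues depend smoothly on $(k,c_1,c_2)$. For $k$ near $k_*$, the implicit function theorem gives $c_1,c_2=O(d(k))$ with $\lambda_{z_1}=\lambda_{y_1}=\lambda_{y_2}$. The traces of the blocks do not change to first order. Therefore
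\[
\lambda_{z_2}-\lambda_{y_1}=2d(k)+O(d(k)^2).
\]
Choosing $d(k)\neq0$, we obtain domains $D^\circ$, arbitrarily close to $D_{k_*}$, with an eigenvalue of multiplicity exactly three. Its eigenfunctions are close to $y_1,y_2,z_1$.

For parameters near those of $D^\circ$, let $E$ be the corresponding three-dimensional spectral subspace. Choose a smooth orthonormal frame with two even vectors and one odd vector. The matrix of $A|_E$ has a $2\times2$ block and a $1\times1$ block. By the first-order computation, the map from $(c_1,c_2,c_3)$ to such matrices, modulo multiples of the identity, is a local diffeomorphism at $D^\circ$.

\emph{Step 3: the first orbit.} In $D_{k_*}$ choose the sign of $y_1$ so that $\beta=-b(z_1,z_1,y_1)$ is positive. For $\xi=Y_1y_1+Y_2y_2+Zz_1$, the angular dependence and the identity $\langle B(\xi),\xi\rangle=0$ give
\[
-PB(\xi)=\beta\,(Z^2y_1-Y_1Zz_1).
\]
In $D^\circ$ the same formula holds up to a quadratic term whose coefficients are as small as we like. Fix $D^\circ$ so that this term is small enough for Step 1 and for Step 4 below.

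For small $R$, Step 2 gives domains $D_{R,\varphi}$ within $O(R)$ of $D^\circ$, depending continuously on $\varphi$, in which
\[
A|_E=\lambda+R\beta\eps\,(Q_\varphi\oplus0),\qquad\lambda=\lambda(R,\varphi).
\]
In the time $R\beta t$, the reduced equation \eqref{eq:reduced} is $C^1$-close to \eqref{eq:model}. By Step 1, for some $\varphi$ it has an orbit between the equilibria near $(Y_-,0)$ and $(Y_+,0)$. We set $D=D_{R,\varphi}$ and denote the corresponding steady states by $u_-$ and $u_+$. This proves (1). Both states are even, because they are locally unique and the equation commutes with the involution.

\emph{Step 4: the second orbit.} Put $\ell^2=1+R\beta\eps/\lambda$. On the disjoint union of $D$ and $\ell^{-1}D$ consider fields that are even in each component. Let $E$ now be spanned by the two $y$-pairs. It has an eigenbasis $Y_-,Y_+,Y_-',Y_+'$, where the primes refer to the smaller component. In this basis
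\[
A|_E=\lambda+R\beta\eps\operatorname{diag}(-1,1,0,2)+O(R^2).
\]
The quadratic term $PB(\xi)$ vanishes for exact annuli, so it is small here. Hence the reduced equation on $S(E)$ is $C^1$-close to the normalized linear flow of $-\eps\operatorname{diag}(-1,1,0,2)$.

For that flow all equilibria are hyperbolic. The unstable manifold of $Y_+$ is an open hemisphere in $\operatorname{span}(Y_-,Y_-',Y_+)$. The stable manifold of $Y_-'$ is an open hemisphere in $\operatorname{span}(Y_-',Y_+,Y_+')$. They meet transversally in $S(E)$ along a quarter circle, so this connection persists. The steady states $(u_+,0)$ and $(0,\ell u_-(\ell\,\cdot))$ lie on the invariant manifold near $Y_+$ and $Y_-'$. By local uniqueness they are the ends of the perturbed orbit. This proves (2).

The equilibria are hyperbolic for the reduced equations, so the convergence is exponential in $D(A^{3/4})$. Maximal regularity for the Stokes equation gives the stated norm.
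\end{proof}

\subsection{Passage to infinitely many scales}

\begin{proof}[Proof of Theorem \ref{thm:blow}]
Choose an integer $j_0$ so large that Lemma \ref{lem:orbits} applies with $R=1/(\nu\sqrt{j_0})$. Place a solution of \eqref{eq:R} on each of $j_0$ disjoint copies of its domain, divide by $\sqrt{j_0}$, and replace $t$ by $\nu t$. The result solves \eqref{eq:u} with $U=0$.

For $n\ge2$ let $\mathcal D_n$ be a union of $j_0$ translates of $\ell^{-n}D$. The sum of the diameters of all these components is finite. We arrange them in a row, inside disjoint closed discs that converge to a point $x_*$.

\emph{An approximate solution.} Follow the first orbit of Lemma \ref{lem:orbits} for $-n^2\le t\le n^2$, and then the second orbit for $-n^2\le t\le n^2$. On the first and last unit intervals of each piece, interpolate smoothly to the limiting steady state and divide by the $L^2$ norm. The resulting path goes from $(u_-,0)$ to $(0,\ell u_-(\ell\,\cdot))$. It solves \eqref{eq:R} with an error of size $Ce^{-cn^2}$ in $L^2_tH$.

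Rescale this path by $\ell^n$ and place it on $\mathcal D_n\cup\mathcal D_{n+1}$ as above. It then occupies a time interval $I_n$ of length $4n^2\ell^{-2n}/\nu$. The paths for consecutive $n$ fit together. They define a function $\bar u$ on a finite time interval, with $|\bar u|=1$ and
\begin{equation}\label{eq:ubar}
c\,\ell^{2n}\le\|\bar u\|^2\le C\ell^{2n}\quad\text{on }I_n .
\end{equation}
In $(\mathcal D_n\cup\mathcal D_{n+1})\times I_n$ we have
\[
\partial_t\bar u-\nu\Delta\bar u+\bar u\cdot\nabla\bar u+\nabla\bar p-\nu\|\bar u\|^2\bar u=\bar e,\qquad\|\bar e\|_{L^2_{t,x}}\le Ce^{-cn^2},
\]
with $\bar u\in L^2_tH^2$ and $\bar p\in L^2_tH^1$. Here and below, powers of $\ell^n$ are absorbed by decreasing $c$.

\emph{The domain.} Join consecutive components by thin necks with rounded ends. This gives a bounded connected open set $\Omega$ that is smooth away from $x_*$. Extend $\bar u$ by zero to $\Omega$ and put
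\[
e=\bar u'+\nu A\bar u+B(\bar u)-\nu\|\bar u\|^2\bar u\in V'.
\]
Let $\Gamma_n=\Omega\cap\partial(\mathcal D_n\cup\mathcal D_{n+1})$ be the union of the openings of the necks. For $t\in I_n$ and $\phi\in\mathcal V$, integration by parts gives
\[
\langle e,\phi\rangle=\int\bar e\cdot\phi+\int_{\Gamma_n}(\nu\partial_{\mathbf n}\bar u-\bar p\,\mathbf n)\cdot\phi .
\]
The boundary stress is square integrable and does not depend on the necks. The trace of $\phi$ on the boundaries of these components is bounded in $L^2$ by $C_n\|\phi\|$, with $C_n$ independent of the necks. Each opening belongs to at most two sets $\Gamma_n$. We can therefore choose the necks so thin that
\begin{equation}\label{eq:residual}
\int_{I_n}\|e\|_{V'}^2\,dt\le Ce^{-cn^2}\qquad\text{for all }n .
\end{equation}
This fixes $\Omega$.

\emph{The control.} Take $n_0$ large and put the origin of time at the beginning of $I_{n_0}$. Let $T=\sum_{n\ge n_0}|I_n|$ and $u_0=\bar u(0)$. Define $K(t)=K_0\ell^{2n}$ on $I_n$, where $K_0$ is a large constant. Let $u$ be the maximal solution of \eqref{eq:u} in $[0,T)$ with the locally bounded control $K\bar u$.

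Put $w=u-\bar u$. Both $u$ and $\bar u$ have norm one, so $\langle u,w\rangle=-\langle\bar u,w\rangle=|w|^2/2$. Also $\pi_u\bar u=-\pi_uw$. Hence
\begin{align*}
\frac12\frac d{dt}|w|^2+\nu\|w\|^2+K\Big(|w|^2-\frac{|w|^4}4\Big)
=&-b(w,\bar u,w)-\langle e,w\rangle\\
&+\frac\nu2\big(\|u\|^2+\|\bar u\|^2\big)|w|^2 .
\end{align*}
We use $\|u\|^2\le2\|\bar u\|^2+2\|w\|^2$, Ladyzhenskaya's inequality and \eqref{eq:ubar}. If $K_0$ is large, then as long as $|w|\le1/2$,
\[
\frac d{dt}|w|^2+\nu\|w\|^2+K|w|^2\le C\|e\|_{V'}^2 .
\]
Now $w(0)=0$ and $\int_{I_n}K\,dt\ge cn^2$. By \eqref{eq:residual} and induction,
\begin{equation}\label{eq:track}
\sup_{I_n}|w|^2+\int_{I_n}\|w\|^2dt\le Ce^{-cn^2}\qquad(n\ge n_0),
\end{equation}
with constants independent of $n_0$. For large $n_0$ this keeps $|w|$ below $1/2$. By Lemma \ref{lem:local}, the solution exists on all of $[0,T)$.

The function $u$ also solves \eqref{eq:u} with the tangent control $U=\pi_u(K\bar u)=-K\pi_uw$. This control satisfies
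\[
|U|\le K|w|,\qquad\|U\|\le K\big(\|w\|+|w|\,\|u\|\big).
\]
By \eqref{eq:ubar} and \eqref{eq:track}, its norms in $L^\infty_tH$ and $L^2_tV$ tend to zero as $n_0\to\infty$, and so does $T$. The same estimates give $\int_{I_n}\|u\|^2dt\ge cn^2$ for large $n$, so that $T^*=T$. Finally, $|w|\to0$ and the support of $\bar u$ shrinks to $x_*$. This proves the concentration of the energy.
\end{proof}

\section{Linearized equations}

From now on $\Omega$ is an arbitrary bounded open set. We fix $T>0$, a compact interval $\mathcal I\subset(0,\infty)$ of viscosities and a compact set $\mathcal F\subset L^1(0,T;H)$ of controls. Constants may depend on these objects. Put $C_0=\exp(\sup_{\mathcal F}\|U\|_{L^1_tH})$. By \eqref{eq:energy},
\begin{equation}\label{eq:mono}
|v(t)|\le C_0|v(s)|\qquad(s\le t).
\end{equation}

We call $[s,t]$ a \emph{step} for a solution $v_0$ of \eqref{eq:v} if $|v_0|\ge|v_0(s)|/(8C_0)>0$ on $[s,t]$. By \eqref{eq:energy}, the integral of $\|v_0\|^2/|v_0|^2$ over a step is at most $C$. We denote by $\Phi:H\to H$ the solution operator, from time $s$ to time $t$, of the linearized equation
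\begin{equation}\label{eq:lin}
w'+\nu_0Aw+\mathcal L_{00}w=0 .
\end{equation}
Here $\mathcal L_{00}$ is the operator in \eqref{eq:diff} with both solutions equal to $v_0$.

\begin{lemma}\label{lem:step}
There is $\eta_*>0$ with the following property. Let $v_0,v_1,v_2$ be solutions of \eqref{eq:v} with $(\nu_i,U_i)\in\mathcal I\times\mathcal F$. Let $[s,t]$ be a step for $v_0$, and assume that
\[
\frac{|v_i(s)-v_0(s)|}{|v_0(s)|}+\int_s^t|U_i-U_0|+|\nu_i-\nu_0|\le\eta\le\eta_*\qquad(i=1,2).
\]
Then $|v_i-v_0|\le C\eta|v_0|\le|v_0|/2$ on $[s,t]$. If the three viscosities are equal, then $w=v_1-v_2$ and $\kappa=\int_s^t|v_1||U_1-U_2|$ satisfy
\begin{equation}\label{eq:step}
\sup_{[s,t]}|w|\le C\big(|w(s)|+\kappa\big),\qquad|w(t)-\Phi w(s)|\le C\eta|w(s)|+C\kappa .
\end{equation}
\end{lemma}

\begin{proof}
In this proof we write $u_i=v_i/|v_i|$ for $i=0,1,2$. As long as $|v_i-v_0|\le|v_0|/2$, formula \eqref{eq:energy} bounds $\int\|u_i\|^2$ by $C$. By \eqref{eq:coerc}, the $X$ norm of a solution of the linear equation \eqref{eq:diff} is then controlled by its initial value and by the norm of the right-hand side in $L^1_tH+L^2_tV'$. This gives $\|v_i-v_0\|_X\le C\eta|v_0(s)|$, and a continuity argument proves the first assertion. It also gives $\|w\|_X\le C(|w(s)|+\kappa)$.

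Next,
\[
u_i-u_0=\frac{v_i-v_0}{|v_i|}+\frac{|v_0|-|v_i|}{|v_i|}\,u_0,
\]
so $\|u_i-u_0\|_X\le C\eta$. The field $\tilde u$ is a convex combination of $u_1$ and $u_2$, and $X\subset L^4_{t,x}$. Hence the norm of $(\mathcal L_{12}-\mathcal L_{00})w$ in $L^1_tH+L^2_tV'$ is at most $C\eta\|w\|_X$. The energy estimate for \eqref{eq:lin} now gives the second inequality in \eqref{eq:step}.
\end{proof}

In particular, before extinction a solution depends continuously on its initial value, viscosity and control.

\begin{lemma}\label{lem:volume}
On a step $[s,t]$, the singular values of $\Phi$ satisfy
\[
s_1(\Phi)\cdots s_n(\Phi)\le\exp\big(C-cn^2(t-s)\big)\qquad(n\ge1).
\]
In particular, $\Phi$ is compact if $t>s$.
\end{lemma}

\begin{proof}
Write $u=v_0/|v_0|$. Let $\phi_1,\dots,\phi_n\in V$ be orthonormal in $H$, let $P$ be the projection onto their span, and put $\Sigma=\sum\|\phi_j\|^2$. We have
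\[
\sum_j\langle\mathcal L_{00}\phi_j,\phi_j\rangle=\sum_jb(\phi_j,u,\phi_j)-\langle B(u)+U_0,Pu\rangle .
\]
By \eqref{eq:LT}, the first term is at most $C\|u\|\Sigma^{1/2}$ in absolute value. The second is at most $C\|u\|\Sigma^{1/2}+|U_0|$, because $\|Pu\|\le\Sigma^{1/2}$ and $\|B(u)\|_{V'}\le C\|u\|$. Therefore
\[
\sum_j\langle(\nu_0A+\mathcal L_{00})\phi_j,\phi_j\rangle\ge\frac{\nu_0}2\Sigma-C\|u\|^2-|U_0|\ge cn^2-C\|u\|^2-|U_0| .
\]
The result follows from Liouville's formula for $n$-dimensional volumes \cite[Chapter V]{Te2}.
\end{proof}

We can now count the states that are reached from all initial data.

\begin{lemma}\label{lem:entropy}
Let $0<T_0<T$. For $(\nu,U)\in\mathcal I\times\mathcal F$, let $\mathcal K(\nu,U)$ be the set of values $v(T_0)$ of the solutions with $|v(0)|=1$ and $|v|\ge1/4$ on $[0,T_0]$. For every $L\ge1$, the set $\mathcal K(\nu,U)$ can be covered by $e^{CL^2}$ sets of diameter at most $e^{-L}$. The constant $C$ may depend on $T_0$, but not on $\nu$, $U$ or $L$.
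\end{lemma}

\begin{proof}
Every subinterval of $[0,T_0]$ is a step for these solutions. By Lemmas \ref{lem:compact} and \ref{lem:step}, their values at time $T_0/2$ form a precompact subset of $H$, even when $(\nu,U)$ varies. Fix a large $L_0$ and cover this subset by finitely many sets of diameter at most $e^{-L_0}$. We may assume that $L>L_0$.

Put $L_j=(3/2)^jL_0$, and let $j_1$ be the first index with $L_{j_1}\ge L$. Choose times $T_0/2=\tau_0<\dots<\tau_{j_1}=T_0$ with $\tau_{j+1}-\tau_j$ proportional to $L_j$. Then $\tau_{j+1}-\tau_j\ge cL_j/L$.

Fix $(\nu,U)$, and consider a family of our solutions that has diameter at most $e^{-L_j}$ at time $\tau_j$. Linearize at one of its members. By \eqref{eq:step}, at time $\tau_{j+1}$ the family lies within $Ce^{-2L_j}$ of an ellipsoid with semi-axes $e^{-L_j}s_n(\Phi)$. Lemma \ref{lem:volume} gives $s_n(\Phi)\le\exp(C-cnL_j/L)$. Thus at most $CL$ semi-axes exceed $e^{-2L_j}$. If $L_0$ is large, the family splits into at most $e^{CLL_j}$ subfamilies that have diameter at most $e^{-L_{j+1}}$ at time $\tau_{j+1}$. Since $\sum_{j<j_1}L_j\le CL$, the lemma follows.
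\end{proof}

\section{The control-to-state mapping}

\begin{definition}
A control $U$ is \emph{regular on $[0,T]$} if the solution of \eqref{eq:u} has $T^*>T$ for every $u_0\in\M$ and every $\nu>0$. It is \emph{regular} if this holds for every $T$.
\end{definition}

By Theorem \ref{thm:blow}, there are domains with arbitrarily small controls that are not regular.

\begin{theorem}\label{thm:generic}
Let $\Omega\subset\R^2$ be any bounded open set. Let $\omega\subset\Omega$ be open and nonempty, and let $k_0\in\mathbb N$ and $\eps>0$. There is a random field $\zeta$ on $\Omega\times[0,\infty)$ with the following properties.
\begin{enumerate}
\item Every realization is $C^\infty$, divergence free and supported in $\omega\times[0,\infty)$, and has $C^{k_0}$ norm at most $\eps$.
\item For every $\bar U\in L^1_{\rm loc}([0,\infty);H)$, the control $\bar U+\zeta$ is almost surely regular.
\end{enumerate}
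Moreover, for each $T>0$ the controls that are regular on $[0,T]$ form a dense $G_\delta$ subset of $L^2(0,T;V)$, and also of $L^2(0,T;H)$.
\end{theorem}

\subsection{The random control}
For $n\ge3$ put
\[
m=m_n=4^n,\qquad q=q_n=\sqrt{\log n},\qquad h=h_n=\frac1{qm}.
\]
Divide a fixed closed square in $\omega$ into $m$ equal squares. In each of them place a rescaled copy of one nonzero, smooth, compactly supported, divergence-free field. These copies span a subspace $\mathcal Y_n\subset\mathcal V$ of dimension $m$. For $y\in\mathcal Y_n$,
\begin{equation}\label{eq:Y}
|\Delta y|+\|\nabla y\|_{L^\infty}\le Cm|y|,\qquad\|y\|_{C^k}\le C_km^{(k+1)/2}|y| .
\end{equation}
Fix a nonnegative $\chi\in C_c^\infty(0,1)$ with integral one, and define
\begin{equation}\label{eq:zeta}
\zeta(t)=\sum_{n\ge n_0}\ \sum_{i\ge0}\chi(t/h_n-i)\,y_{n,i}.
\end{equation}
The $y_{n,i}$ are independent, and $y_{n,i}$ is uniformly distributed in the ball of radius $m^{-q}$ in $\mathcal Y_n$. Since $q_n\to\infty$, the series converges in every $C^k$, uniformly over all realizations. Property (1) holds if $n_0$ is large.

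We apply Section 4 with $\mathcal F$ equal to the set of all realizations of $\bar U+\zeta$ on $[0,T]$. This set is compact.

\subsection{The effect of one random variable}
Fix $n$ and $i$, and put $t_j=(i+j)h$ for $j=0,1,2$. Assume that $t_2\le T$. Fix the viscosity, the value $v(t_0)$, and all variables in \eqref{eq:zeta} except $y=y_{n,i}$. By homogeneity we may assume that $|v(t_0)|=1$. Denote the control by $U_y$ and the solution by $v_y$. The strength with which $y$ acts is
\[
\alpha_y=\int_{t_0}^{t_1}|v_y(t)|\,\chi(t/h-i)\,dt .
\]

While $|v|$ decreases by a factor $e^K$, the difference of two solutions can grow by a factor $e^{CK}$. The next lemma removes this growth by fixing only $CK$ coordinates.

\begin{lemma}\label{lem:select}
Let $F$ be a finite set of values of $y$. Let $\alpha,\rho>0$, let $K,M,C_1\ge1$, and let $\tau_0\in[t_0,t_2]$. Put $d(y,y')=\alpha|y-y'|$. Assume that, for all distinct $y,y'\in F$,
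\begin{gather*}
\alpha\le\alpha_y\le2\alpha,\qquad|v_y(\tau_0)|\le e^K\rho,\qquad|v_y(t_2)|\le\rho,\\
\rho/M\le d(y,y')\le\rho,\qquad|v_y(\tau_0)-v_{y'}(\tau_0)|\le C_1d(y,y').
\end{gather*}
Then there are $F'\subset F$ and $\tau\in[\tau_0,t_2]$ such that $\#F'\ge(C_2KM)^{-CK}\,\#F$ and, for $y,y'\in F'$,
\[
|v_y-v_{y'}|\le C_2\,d(y,y')\ \text{ on }[\tau_0,\tau],\qquad|v_y(\tau)|\le C_2\rho .
\]
Here $C_2$ depends on $C_1$, but not on $n,F,\alpha,\rho,K,M$.
\end{lemma}

\begin{proof}
We construct times $\tau_j$, decreasing sets $F_j$ and self-adjoint operators $S_j$. Each $S_j$ is a finite-rank perturbation of the identity with $I\le S_j\le4I$. We write $|w|_j=|S_j^{-1/2}w|$ and start with $F_0=F$ and $S_0=I$. Let $C_*\ge8$ be a constant to be chosen.

At time $\tau_j$ choose any element of $F_j$, and call the corresponding solution $v^j$. If $|v^j(\tau_j)|\le C_*\rho$, we stop. Otherwise let $\tau_{j+1}$ be the first later time at which $|v^j|=|v^j(\tau_j)|/8$. Then $\tau_{j+1}\le t_2$, and $[\tau_j,\tau_{j+1}]$ is a step for $v^j$. Let $\Phi_j$ be the linearized solution operator on this step.

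Using the functional calculus, put
\[
\tilde S=\max(\Phi_jS_j\Phi_j^*,\,1).
\]
This is a finite-rank perturbation of the identity, and $|\tilde S^{-1/2}\Phi_jw|\le|w|_j$. Products of leading singular values are submultiplicative. Hence Lemma \ref{lem:volume} gives
\[
\det\tilde S=\max_{k\ge0}\ \prod_{l\le k}s_l\big(\Phi_jS_j^{1/2}\big)^2\le e^C\det S_j .
\]
Let $W_j$ be the spectral subspace of $\tilde S$ for the eigenvalues above $4$. Define $S_{j+1}$ to be the identity on $W_j$ and $\tilde S$ on $W_j^\perp$. Then
\begin{equation}\label{eq:det}
1\le\det S_{j+1}\le e^C\,4^{-\dim W_j}\det S_j .
\end{equation}
Let $F_{j+1}$ be a largest subset of $F_j$ on which the projections of $v_y(\tau_{j+1})$ onto $W_j$ have diameter at most $\rho/(KM)$.

We claim that $w=v_y-v_{y'}$ satisfies
\begin{equation}\label{eq:induct}
|w(\tau_j)|_j\le C_3\,d(y,y')\qquad(y,y'\in F_j),
\end{equation}
where $C_3$ depends on $C_1$ but not on $C_*$. Suppose that this holds up to the index $j$. For $y,y'\in F_j$, the integral of $|v^j||U_y-U_{y'}|$ is at most $2\rho$. Hence Lemma \ref{lem:step} applies on $[\tau_j,\tau_{j+1}]$, if $C_*$ is large, with
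\[
\eta_j=\frac{CC_3\rho}{|v^j(\tau_j)|}\le\frac{CC_3}{C_*}.
\]
It shows that $|v^{j+1}(\tau_{j+1})|\le|v^j(\tau_j)|/4$. Thus there are at most $K$ steps, and $\sum_j\eta_j\le CC_3/C_*$.

Now let $y\ne y'$ belong to $F_{j+1}$. By \eqref{eq:step} and the choice of $F_{j+1}$,
\[
|w(\tau_{j+1})|_{j+1}\le(1+C\eta_j)|w(\tau_j)|_j+C\kappa_j+\frac{d(y,y')}K,
\]
where $\sum_j\kappa_j\le\alpha_y|y-y'|\le2d(y,y')$. We take $C_3=2(C_1+2C+1)$, with $C$ as in this inequality. We then take $C_*$ so large that $\prod_j(1+C\eta_j)\le2$. This proves \eqref{eq:induct}.

By \eqref{eq:step}, the values $v_y(\tau_{j+1})$ with $y\in F_j$ have diameter at most $CC_3\rho$. The pigeonhole principle in $W_j$ gives
\[
\#F_{j+1}\ge(C_2KM)^{-\dim W_j}\,\#F_j .
\]
By \eqref{eq:det}, $\sum_j\dim W_j\le CK$. We take for $F'$ and $\tau$ the last set and the last time. The remaining assertions follow from \eqref{eq:induct}, \eqref{eq:step} and the stopping rule.
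\end{proof}

\begin{lemma}\label{lem:window}
There is $\delta_0>0$ with the following property. Fix $0<\delta\le\delta_0$ and put $\sigma=\delta m$. If $n$ is large and $0\le s\le5\sigma$, then the set
\[
Z=\big\{y:\ |v_y(t_1)|\ge e^{-5\sigma},\ \ |v_y(t_2)|\le e^{-s}|v_y(t_1)|\big\}
\]
has probability at most
\[
\exp\Big(-\frac m2\big(s-(q+3)\log m\big)\Big).
\]
The threshold for $n$ is uniform in $i$, $\nu$, $v(t_0)$ and the remaining variables.
\end{lemma}

\begin{proof}
We show that, for $m^3e^{-s}\le r\le1$, an $r/m$-separated set $F\subset Z$ of diameter at most $2r$ has at most $m^{m/2}$ points. Granting this, the part of $Z$ in a ball of radius $r$ is covered by $m^{m/2}$ balls of radius $r/m$. This reduces the total volume by the factor $m^{-m/2}$. Starting from $r=m^{-q}$, we can repeat the procedure at least $s/\log m-q-3$ times, and the lemma follows.

Suppose that $\#F>m^{m/2}$. By \eqref{eq:mono},
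\[
h|v_y(t_1)|/C_0\le\alpha_y\le C_0h .
\]
After reducing $\#F$ by a factor of at most $C\sigma$, we may assume that $\alpha\le\alpha_y\le2\alpha$ on $F$, where $\alpha\ge che^{-5\sigma}$. Then
\begin{equation}\label{eq:end}
|v_y(t_2)|\le Ce^{-s}\alpha qm\le\frac{Cq}m\cdot\frac{\alpha r}m\qquad(y\in F).
\end{equation}

Apply Lemma \ref{lem:select} with $\tau_0=t_0$, $\rho=2\alpha r$, $M=2m$ and $K=11\sigma$. The cardinality is reduced by a factor of at most $m^{C\sigma}$. If $\delta_0$ is small, we obtain a set $F'$ with $\#F'\ge m^{m/4}$, and a time $\tau$ at which $|v_y(\tau)|\le C\alpha r$ for $y\in F'$.

There are $r'\in[r/m,2r]$ and an $r'/4$-separated subset of $F'$ that has diameter at most $r'$ and at least $e^{cm}$ points. Indeed, otherwise every subset of diameter at most $r'$ could be covered by $e^{cm}$ sets of diameter at most $r'/2$. Iteration would give $\#F'\le e^{cm\log_2(4m)}$, which is false for small $c$.

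Apply Lemma \ref{lem:select} to this subset, with $\tau_0=\tau$, $\rho=\alpha r'$, $M=4$ and $K=2\log m$. Now the cardinality is reduced by a factor of at most $e^{C\log^2m}$. Hence at least two points $y\ne y'$ remain. Put $w=v_y-v_{y'}$ and $d=\alpha|y-y'|$. Up to the second stopping time we have $|w|\le Cd$. At that time both solutions have norm at most $C\alpha r'\le Cd$. By \eqref{eq:mono},
\[
|w|\le Cd\qquad\text{on all of }[t_0,t_2].
\]

Test the difference of the two equations with $\phi=(y-y')/|y-y'|$. We obtain
\begin{align*}
\frac d{dt}\langle w,\phi\rangle={}&|v_y|\,\chi(t/h-i)\,|y-y'|+\nu\langle w,\Delta\phi\rangle\\
&-\langle N(v_y)-N(v_{y'}),\phi\rangle+\big(|v_y|-|v_{y'}|\big)\langle U_{y'},\phi\rangle .
\end{align*}
This remains valid after either solution becomes extinct. Since $w(t_0)=0$, the estimates \eqref{eq:Nweak} and \eqref{eq:Y} give
\[
\langle w(t_2),\phi\rangle\ge d-Cd\Big(mh+\int_{t_0}^{t_2}|U_{y'}|\,dt\Big).
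\]
The bracket tends to zero uniformly as $n\to\infty$, because $mh=1/q$ and $\mathcal F$ is compact. Hence $|w(t_2)|\ge d/2\ge\alpha r/(2m)$. For large $n$ this contradicts \eqref{eq:end}.
\end{proof}

\subsection{All initial data}

\begin{proof}[Proof of Theorem \ref{thm:generic}]
Fix $T$, $\mathcal I$ and a small $T_0>0$. Call a solution of \eqref{eq:v} with control $\bar U+\zeta$ \emph{relevant} if
\[
\nu\in\mathcal I,\qquad|v(0)|=1,\qquad|v|>1/2\ \text{ on }[0,2T_0].
\]
We shall prove that, almost surely, no relevant solution becomes extinct before time $T-1$. Every solution with $|v(0)|=1$ is relevant for one of countably many choices of $\mathcal I$ and $T_0$, and $T$ can be any large integer. Property (2) will follow.

Let $\delta\le\delta_0$ be a small constant, to be fixed below. Put
\[
\sigma=\sigma_n=\delta m_n,\qquad\theta_n=\frac{\delta}{20\,n\log n}.
\]
An interval of length $\theta_n$ meets at most $k\le\theta_n/h+2$ intervals $[ih,(i+1)h)$. For large $n$ we have
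\begin{equation}\label{eq:k}
k\,(q+3)\log m\le\sigma/2 .
\end{equation}
Let $\mathcal B_n$ be the event that, for some relevant solution and some times
\[
2T_0<t<t'<\min(t+\theta_n,\,T-1),
\]
we have
\begin{equation}\label{eq:fast}
|v(t)|>e^{-\sigma-1},\qquad e^{-4\sigma-1}<|v(t')|<e^{-4\sigma+1}.
\end{equation}
By continuous dependence, $\mathcal B_n$ is an open set of values of the variables $y_{n',i}$, and hence measurable.

\emph{Step 1: reduction to finitely many solutions.} Condition on all variables except the $y_{n,i}$ with $ih\ge T_0$. This fixes the control on $[0,T_0]$. If \eqref{eq:fast} holds, then by \eqref{eq:mono} the interval $[T_0,t']$ is a union of at most $C\sigma$ steps. By Lemma \ref{lem:step}, errors in $\nu$ and in $v(T_0)$ are amplified, relative to $|v|$, by at most $e^{C\sigma}$ up to time $t'$.

Let $L$ be a large constant multiple of $\sigma$. Take an $e^{-L}$-net of viscosities in $\mathcal I$. For each of them take the $e^{-L}$-net of $\mathcal K(\nu,U)$ given by Lemma \ref{lem:entropy}. A relevant solution satisfies $|v|\ge1/4$ on $[0,T_0]$ even after its viscosity is moved to the net. We thus obtain a list of at most $e^{C\sigma^2}$ pairs $(\nu,v(T_0))$. The list does not depend on the remaining random variables, and $C$ does not depend on $\delta$. If $\mathcal B_n$ occurs, then the solution issued from one of these pairs satisfies \eqref{eq:fast} up to a factor $2$.

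\emph{Step 2: one solution.} Fix one pair from the list and write $a_i=|v(ih)|$. Suppose that the solution satisfies \eqref{eq:fast} up to a factor $2$. Let $i_0=\lfloor t/h\rfloor$ and $i_1=\lfloor t'/h\rfloor$. For large $n$ we have $(i_0-1)h\ge T_0$, and \eqref{eq:mono} gives
\[
a_{i_1+1}\le Ce^{-3\sigma}a_{i_0},\qquad a_i\ge e^{-5\sigma}a_{i-1}>0\quad(i_0\le i\le i_1).
\]
For $i_0\le i\le i_1$ let $l_i$ be the integer part of $\min\big(5\sigma,\log_+(a_i/a_{i+1})\big)$. Then $\sum l_i\ge3\sigma-C-k\ge2\sigma$. Hence there is a set $\mathcal J$ of indices of the same parity, with $l_i\ge1$ for $i\in\mathcal J$ and $\sum_{i\in\mathcal J}l_i\ge\sigma$, such that all the events
\[
E_i=\big\{a_i\ge e^{-5\sigma}a_{i-1}>0,\ \ a_{i+1}\le e^{-l_i}a_i\big\},\qquad i\in\mathcal J,
\]
occur. By \eqref{eq:k}, the number of possible choices of $\mathcal J$ and of the integers $l_i$ is at most $Ch^{-1}(5\sigma+1)^k\le e^{C\sigma}$.

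Fix one such choice. Condition also on all variables other than the $y_{n,i-1}$ with $i\in\mathcal J$. The event $E_i$ does not depend on $y_{n,i'-1}$ for $i'\ge i+2$. We can therefore apply Lemma \ref{lem:window} to these variables one after another, starting with the last. By \eqref{eq:k}, the probability that all $E_i$ occur is at most
\[
\exp\Big(-\frac m2\big(\sigma-k(q+3)\log m\big)\Big)\le e^{-m\sigma/4}.
\]

\emph{Step 3: conclusion.} The first two steps give
\[
\mathbb P(\mathcal B_n)\le\exp\big(C\sigma^2+C\sigma-m\sigma/4\big).
\]
We fix $\delta$ so small that this is at most $e^{-m\sigma/8}$ for large $n$. By the Borel--Cantelli lemma, almost surely only finitely many $\mathcal B_n$ occur.

Take such a realization, and suppose that a relevant solution becomes extinct before time $T-1$. Let $T_n$ be the first time at which $|v|=e^{-\sigma_n}$. Since $\sigma_{n+1}=4\sigma_n$, we have $T_{n+1}-T_n\ge\theta_n$ for all large $n$. But $\sum\theta_n=\infty$, which is a contradiction. This proves (2).

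It remains to prove the last assertion. Density follows from (1) and (2). For integers $j>1/T$, let $\mathcal N_j$ be the set of controls for which some solution satisfies
\[
\nu\in[1/j,j],\qquad|v(0)|=1,\qquad|v|\ge1/2\ \text{ on }[0,1/j],\qquad v(T)=0 .
\]
The controls that are not regular on $[0,T]$ form the set $\bigcup_j\mathcal N_j$. We show that each $\mathcal N_j$ is closed.

Let $U_k\in\mathcal N_j$ converge to $U$, and let $v_k$ be corresponding solutions. Apply Lemma \ref{lem:compact} on $[0,1/j]$, after passing to a subsequence along which the viscosities converge. We obtain a solution $v$ with control $U$, with $|v(0)|\le1$ and $|v|\ge1/2$ on $[0,1/j]$, such that $v_k(s)\to v(s)$ in $H$ for some $s<1/j$. If $v(T)\ne0$, Lemma \ref{lem:step} would give $v_k(T)\ne0$ for large $k$. Hence $v(T)=0$, and the solution $v/|v(0)|$ shows that $U\in\mathcal N_j$.
\end{proof}

\section{The optimal control problem}

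We return to the cost functional \eqref{eq:J}. Given a set $U_{ad}\subset L^2(0,T;V)$, the problem is
\[
\min J(u,U)\qquad\text{subject to \eqref{eq:u} on }[0,T]\text{ and }U\in U_{ad}.
\]
By Theorem \ref{thm:blow}, the control-to-state mapping need not be defined on all of $U_{ad}$, even if $U_{ad}$ is a small ball. Theorem \ref{thm:generic} shows that the problem nevertheless has an admissible pair.

\begin{theorem}
Let $\Omega\subset\R^2$ be any bounded open set. Let $U_{ad}\subset L^2(0,T;V)$ be closed and convex, with nonempty interior. Then for every $\nu>0$ and every $u_0\in\M$ the problem has an optimal pair $(u,U)\in X\times U_{ad}$.
\end{theorem}

\begin{proof}
By Theorem \ref{thm:generic}, the set $U_{ad}$ contains a control that is regular on $[0,T]$. Hence the infimum of $J$ is finite. Let $(u_k,U_k)$ be a minimizing sequence. Both components are bounded in $L^2(0,T;V)$. Along a subsequence, $U_k$ converges weakly to some $U\in U_{ad}$.

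By \eqref{eq:energy}, the corresponding solutions $v_k$ of \eqref{eq:v}, with $v_k(0)=u_0$, satisfy $|v_k|\ge c>0$. Lemma \ref{lem:compact} gives a limit $v$, and $u=v/|v|$ solves \eqref{eq:u} with control $U$. Since $u_k\to u$ weakly in $L^2(0,T;V)$, we have
\[
J(u,U)\le\liminf_{k\to\infty}J(u_k,U_k).
\]
Hence $(u,U)$ is optimal.
\end{proof}

\end{document}
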